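# Constant-Approximate Average-Linkage in O(log log log n) Massively Parallel Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-linkage appears to be inherently sequential, because the merges at one distance scale depend on the clusters formed at all smaller scales. This paper shows that a constant-factor approximation of the whole hierarchy can be computed in $O(\log\log\log n)$ rounds of massively parallel computation, with high probability, in any $n$-point metric of polynomial aspect ratio. Each machine has $O(n^\sigma)$ memory, for any fixed $\sigma>0$. Total work and memory are $\tilde O(n^2)$ for a distance matrix, and $\tilde O(dn^{1+\epsilon})$ for points in $\ell_p^d$ with $1\le p\le2$ and $d\le n^{\sigma/2}$. The guarantee holds for every merge, with a large constant that depends on $\sigma$ and $\epsilon$.

For distance matrices, assuming the one-versus-two-cycles conjecture, the round bound is optimal among component-stable algorithms that label the points by cluster. Under the same conjecture, approximate single-linkage labels cannot be found in $o(\log n)$ rounds.

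**Keywords:** Hierarchical Clustering, Average-linkage, Massively Parallel Computation

## 1. Introduction

Average-linkage starts from singleton clusters and repeatedly merges the two clusters with the smallest average distance. An $\alpha$-approximate run may merge any pair within a factor $\alpha$ of the minimum. Lavastida et al. (2021) obtained a constant $\alpha$ in time $\tilde O(dn^{1+\epsilon})$ for $\ell_p$ distances with $p\in[1,2]$. Their cluster embedding represents a cluster by its centroid and its mean deviation from the centroid.

**Parallel Scalability of Average-Linkage:** Data that does not fit on one machine is processed in communication rounds, and the number of rounds is then a main cost. Lavastida et al. propose their algorithm for this setting, but it has $\Theta(\log^2n)$ dependent iterations. Dhulipala et al. (2022) achieve polylogarithmic depth for similarity graphs. Both algorithms visit the distance scales in order, which already takes $\Omega(\log n)$ rounds.

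**Research Challenges:** The scales cannot simply be solved separately. The average distance between two clusters depends on where their mass lies, and lower merges decide that. Moreover, an approximate run must be correct everywhere. A single overlooked close pair invalidates all much larger merges that precede it.

**Results:** All results assume a polynomial aspect ratio.

- An $O(1)$-approximate run can be computed, with high probability, in $O(\log\log\log n)$ rounds with $O(n^\sigma)$ memory per machine, in any metric (Theorem 6). The algorithm also labels each point by its cluster at every distance threshold.
- In $\ell_p^d$, with $p\in[1,2]$ and $d\le n^{\sigma/2}$, total work and memory remain $\tilde O(dn^{1+\epsilon})$.
- For distance matrices the algorithm is component-stable: its output on an isolated part of the data does not depend on the rest. Assuming the one-versus-two-cycles conjecture, no such algorithm computes the labels in $o(\log\log\log n)$ rounds, for any constant $\alpha$ (Theorem 12).

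The approximation constant is much larger than that of Lavastida et al. The contribution is to determine round complexity, and no experiments are reported.

**A New Algorithmic Technique – Separation by Spreading:** The cluster embedding shows that a cluster with large deviation is far from every other cluster. Conflicts can therefore be removed by making clusters spread out. Where the data has many well-separated heavy places, a random rule with constant locality does this. Where it has few, separated centers are needed, but they can be chosen *before* the lower merges are known. All slow steps thus run for all scales at once. A constant number of sampling tiers lets single machines replay the remaining dependence between scales.

**Paper Organization:** Section 2 gives definitions. Section 3 reduces separation in average distance to a condition on balls. Section 4 treats one scale, Section 5 builds the hierarchy, and Section 6 proves the lower bound. Appendices A and B contain two subroutines.

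**Related Work:** Sequential approximations of average-linkage were also given by Abboud et al. (2019) and Moseley et al. (2021). Polylogarithmic parallel algorithms for other linkages appear in Lattanzi et al. (2019) and Bateni et al. (2025). The algorithm of Dhulipala et al. (2022) has the better ratio $1+\epsilon$. I know of no published $o(\log n)$-round constant approximation of average-linkage in general metrics or in high dimension. Very few rounds are known to suffice for Euclidean center-based clustering (Czumaj et al., 2026) and approximate spanning trees (Azarmehr et al., 2024; Oh and Shin, 2026). Those guarantees concern a total cost, and do not control each merge.

Several ingredients are borrowed. Preferring centers of heavy balls follows Mettu and Plaxton (2003). Random priorities within balls and nested samples are used as in Cohen (1997) and Thorup and Zwick (2005). The lower bound adapts the lifting method of Ghaffari et al. (2019) and Czumaj et al. (2021).

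## 2. Preliminaries

**Notation:** The input is a set $S$ of $n$ points with identifiers $1,\dots,n$ and a metric $D$. Balls $B(z,r)$ are closed. For a weight function $w$, let $w(U)$ be the total weight in $U$. Logarithms are binary. Put $\lambda=\lceil C\log n\rceil$ for a large constant $C$. "With high probability" (w.h.p.) means with failure probability $n^{-c}$, where $c$ can be any constant.

**Approximate Average-Linkage:** Let $\mathrm{Avg}(A,B)=\frac1{|A||B|}\sum_{x\in A,y\in B}D(x,y)$. A merge is *$\alpha$-approximate* if its average distance is at most $\alpha$ times the minimum over current pairs of clusters. An *$\alpha$-approximate $\tau$-cut* is a clustering in which all pairs have average distance at least $\tau$, and which is reachable by $\alpha$-approximate merges of average distance at most $\alpha\tau$. A cut is output by giving each point a cluster label.

**Massively Parallel Computation (MPC):** Machines with $O(n^\sigma)$ words of memory compute in synchronous rounds, each sending and receiving $O(n^\sigma)$ words per round (Karloff et al., 2010). Sorting, aggregation and batched lookups take $O(1)$ rounds (Goodrich et al., 2011).

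A $t$-round *LOCAL* algorithm on a graph computes each vertex's output from its $t$-hop neighborhood. If these neighborhoods have size $n^{o(1)}$, repeated doubling collects them in $O(\log t)$ MPC rounds (Lenzen and Wattenhofer, 2010).

**Technical Assumptions:** All nonzero distances lie in $[1,n^{O(1)}]$, and $n$ is sufficiently large. Put $b=\lceil n^\delta\rceil$, where $\delta$ is a sufficiently small constant multiple of $\min\{\sigma,\epsilon\}$. Every quantity written $\mathrm{poly}(b)$ is then at most $n^{\min\{\sigma,\epsilon\}/2}$.

## 3. Concentrated Clusters

The following notion plays the role of a cluster with small deviation and a centroid near $z$.

**Definition 1** *A weighted set is* concentrated at $(z,r)$ *if less than $1/27$ of its weight lies outside $B(z,r)$. Data points have unit weight.*

If a disjoint union is concentrated at $(z,r)$, then so is one of its parts. Hence **merging never increases the number of sets concentrated at $(z,r)$**.

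**Lemma 2** *Suppose that for every $z\in S$, at most one cluster is concentrated at $(z,r)$. Then any two distinct clusters satisfy $\mathrm{Avg}(A,B)\ge r/54$.*

**Proof** Otherwise some $z\in A$ has $\mathrm{Avg}(\{z\},B)<r/54$. Averaging the triangle inequality gives
$$\mathrm{Avg}(\{z\},A)\le \mathrm{Avg}(\{z\},B)+\mathrm{Avg}(B,A)<r/27 .$$
By Markov's inequality, both $A$ and $B$ are concentrated at $(z,r)$. ■

## 4. Separating Clusters at One Scale

Each current cluster will be represented by a *location* in a set $Y\subseteq S$, weighted by the cluster's size. The true weights $w$ are not known in advance, but a forecast $\mu$ is. Both are nonnegative integer functions on $Y$ of total at most $n$. Call $w$ an *$r$-shift* of $\mu$ if it arises by moving each unit of $\mu$ a distance at most $r$ within $Y$.

**Theorem 3** *There are an absolute constant $T$ and a randomized procedure with the following properties, for any $Y$, $\mu$ and $r>0$.*

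1. *(Preparation.) Suppose each $y\in Y$ is given $Y\cap B(y,Tr)$, and these sets have size at most $b\lambda$. Then w.h.p. a set $Q\subseteq Y$ is computed, without knowing $w$, in $O(\log\log\log n)$ rounds and with $\mathrm{poly}(b)$ operations and distance evaluations per location.*
2. *(Grouping.) For any $w$, a map $\pi:\mathrm{supp}(w)\to Y$ is defined, with $D(y,\pi(y))\le Tr$. The value $\pi(y)$ is computable in polynomial time from $D,\mu,w,Q$ and the random bits on $Y\cap B(y,Tr)$.*
3. *(Separation.) If $w$ is an $r$-shift of $\mu$ chosen independently of the random bits, then w.h.p. for every $z\in S$ at most one fiber of $\pi$, weighted by $w$, is concentrated at $(z,2r)$.*

Rescale so that $r=1$. Put $M=16\lambda^3$, $\Gamma=801M^2\lambda$ and $m(x)=\mu(B(x,9))$. If $w$ is a $1$-shift of $\mu$, then
$$w(B(x,8))\le m(x)\le w(B(x,10)). \tag{1}$$

**Preparation:** The *type* of a location $x$ with $m(x)\ge1$ is $\lfloor\log m(x)\rfloor$. Each such $x$ greedily picks a maximal set of locations of its type in $B(x,120)$ with pairwise distances above $30$. It is *rich* if this set has more than $\Gamma$ members, and *sparse* otherwise. The next lemma is proved in Appendix A.

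**Lemma 4** *Within the bounds of Theorem 3(1), one can w.h.p. compute a set $Q\subseteq Y$ of* anchors *with pairwise distances above $40$, such that every sparse $x$ has an anchor $q$ with $D(x,q)\le200$ and $m(q)>m(x)/2$.*

**Grouping:** Only locations with $w>0$ are grouped. Unspecified choices are made by identifier.

*Step 1: cores.* The locations within distance $10$ of an anchor $q$ form its *core*. Let $c(q)$ be the weight of the core.

The *class* of a location $y$ outside the cores is $\lfloor\log w(y)\rfloor$. Let $N_t(y)$ be the set of non-core locations of that class in $B(y,t)$. Call $y$ *expanding* if $|N_{280}(y)|\ge16\lambda|N_4(y)|$.

*Step 2: wide groups.* Every location flips a coin. Every expanding $y$ draws $\lambda$ independent uniform elements of $N_{280}(y)$. A draw is *valid* if it lies outside $N_4(y)$, was not drawn by another member of $N_4(y)$, and has the opposite coin to $y$. Let $g(y)$ be the first valid draw, if there is one.

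First, each tails location $y$ with a valid draw takes $g(y)$ as its parent. Then each heads location with a valid draw and no child does the same. This gives a forest of depth at most two. A parent and its child are more than $4$ apart, and so are any two siblings.

Split each tree with at least two vertices as follows. While a child of the root has at least two children, split off two of them as a group. Then, while the root has at least three children, split off two of them together with their remaining children. The rest of the tree is the last group. Call all these groups *wide*. A wide group has at most five members, all of one class. Its diameter is above $4$ and at most $1120$.

*Step 3: buckets.* Give all locations independent random priorities. Each location $y$ that is in no core and no wide group picks the first element $u$ of $N_4(y)$. The locations that pick $u$ form the *bucket* with label $u$. Let $W(u)$ be its weight.

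If some anchor $q$ within distance $200$ of $u$ has $c(q)\ge m(u)/4$, the bucket joins the core of $q$. Otherwise the bucket is *free*.

*Step 4: dilution.* A wide group is *adjacent* to a free bucket $u$ if it has a member within distance $130$ of $u$. A free bucket is *light* if it has an adjacent wide group of weight at least $5MW(u)$, and it then joins one such group. The other free buckets are *heavy*. Finally, each wide group, together with its light buckets, joins a uniformly random adjacent heavy bucket, if there is one.

The map $\pi$ sends each final group to its anchor or to the label of its heavy bucket. If it has neither, $\pi$ sends it to a member of its wide group.

**Lemma 5** *W.h.p., for every $z\in Y$, at most $M$ bucket labels lie in $B(z,134)$.*

**Proof** Let $y$ be expanding. W.h.p. each side of the coin appears on at least a quarter of $N_{280}(y)$. Fix the coins and the draws of all other locations. The first two validity conditions exclude at most $(\lambda+1)|N_4(y)|\le|N_{280}(y)|/8$ locations. So each draw of $y$ is valid with probability at least $1/8$. Thus w.h.p. every expanding location is in a wide group.

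Fix $z$ and a class, and let $U$ be the set of non-core locations of that class in $B(z,142)$. Consider a non-expanding $y$ of that class in $B(z,138)$. Then $N_4(y)\subseteq U\subseteq N_{280}(y)$, so $|N_4(y)|>|U|/(16\lambda)$. Except with probability $e^{-\lambda}$, the first element of $N_4(y)$ is among the first $16\lambda^2$ elements of $U$. Every label of that class in $B(z,134)$ is picked by such a $y$. There are at most $\lambda$ classes. ■

**Proof of Theorem 3** Part 1 is Lemma 4. Grouping consists of a constant number of steps, each looking a constant distance away. No location moves farther than $4+130+1120+130$. This gives Part 2. For Part 3, assume the conclusions of Lemmas 4 and 5.

*Every free bucket has much wide weight nearby.* Let $u$ be the label of a free bucket. If $u$ were sparse, Lemma 4 and (1) would give an anchor $q$ within distance $200$ with $c(q)\ge m(q)>m(u)/2$. So $u$ is rich.

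By (1), $B(u,130)$ therefore contains more than $\Gamma$ balls of radius $10$, each of weight above $m(u)/2$, whose centers are more than $30$ apart. A bucket has diameter at most $8$, so it meets at most one of these balls. By Lemma 5, at least $\Gamma-M$ of them meet no bucket.

Each of these balls meets at most one core, since anchors are more than $40$ apart. The anchor of that core is within distance $140$ of $u$, so the core has weight below $m(u)/4$. The rest of the ball lies in wide groups. Also $W(u)\le m(u)$ by (1). Hence the wide groups adjacent to $u$ have total weight at least $(\Gamma-M)W(u)/4$.

*Groups without an anchor are nowhere concentrated.* By Lemma 5, a wide group is adjacent to at most $5M$ buckets. So its light buckets weigh no more than it does.

If $u$ is heavy, the wide weight that joins it is a sum of independent terms, each below $5MW(u)$. The mean is at least
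$$\frac{(\Gamma-M)W(u)}{20M}\ge 8\lambda\cdot5MW(u).$$
By the Chernoff bound, the sum is at least $W(u)$ except with probability $e^{-\lambda}$. Thus w.h.p. wide groups make up at least a third of every final group without an anchor.

A wide group has a member outside $B(z,2)$, and that member carries at least $1/9$ of its weight. So at least $1/27$ of the final group's weight lies outside $B(z,2)$.

*At most one group with an anchor is concentrated at $(z,2)$.* Suppose the group of $q$ meets $B(z,2)$ but its core does not. Then one of its buckets $u$ meets $B(z,2)$. So $B(z,2)\subseteq B(u,8)$, and $w(B(z,2))\le m(u)\le4c(q)$. At least $1/5$ of the group's weight is therefore outside the ball.

Hence concentration forces the core to meet $B(z,2)$, which gives $D(z,q)\le12$. At most one anchor satisfies this. Fibers of $\pi$ are unions of final groups, and Part 3 follows. ■

## 5. Parallel Approximate Average-Linkage

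**Theorem 6** *Fix $\sigma,\epsilon\in(0,1)$ and $p\in[1,2]$. There are a constant $\alpha$ and a randomized MPC algorithm with $O(n^\sigma)$ memory per machine that, for inputs of polynomial aspect ratio, w.h.p. does the following in $O(\log\log\log n)$ rounds. It outputs a sequence of $n-1$ merges, all $\alpha$-approximate. It also outputs $O(\log n)$ labelled clusterings that include an $\alpha$-approximate $\tau$-cut for every $\tau\ge1$. Total work and memory are*

- *$\tilde O(n^2)$ for any metric given as a distance matrix;*
- *$\tilde O(dn^{1+\epsilon})$ for points in $\ell_p^d$ with $d\le n^{\sigma/2}$.*

**Tiers:** Let $K=\lceil1/\delta\rceil$ and let $x_0$ be the point with identifier $1$. Define $S=X_0\supseteq X_1\supseteq\dots\supseteq X_K=\{x_0\}$. For $k<K-1$, the set $X_{k+1}$ contains $x_0$ and each other point of $X_k$ independently with probability $1/b$. The next lemma is proved in Appendix B.

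**Lemma 7** *There is a constant $\gamma\ge2$ such that w.h.p. the following is computed in $O(1)$ rounds, within the resources of Theorem 6. For each $k<K$, every $x\in X_k$ receives a point $\nu_k(x)\in X_{k+1}$ whose distance $\ell_k(x)=D(x,\nu_k(x))$ satisfies*
$$D(x,X_{k+1})\le\ell_k(x)\le\gamma D(x,X_{k+1}).$$
*It also receives its* list *$X_k\cap B(x,\ell_k(x)/\gamma)$, which has at most $b\lambda$ points.*

Put $\theta=4T\gamma^2$, $\Lambda=2\theta$ and $r_i=\Lambda^i$. The hierarchy is defined by the following sequential process. Lemma 10 will evaluate it in a different order.

**Algorithm 1** Each cluster is held in a *slot* $(k,x)$, with *tier* $k$ and location $x\in X_k$. Initially $\{x\}$ is held in $(0,x)$. At each *level* $i=0,1,2,\dots$, do the following simultaneously for all $k<K$.

1. Call $x\in X_k$ *active* if $\ell_k(x)>\theta r_i$.
2. Move the cluster at each inactive $x$ to the slot $(k+1,\nu_k(x))$.
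3. Apply Theorem 3 to the active locations, with $r=r_i$ and fresh random bits. Here $w(x)$ is the size of the cluster in $(k,x)$ at the start of the level. The forecast $\mu(x)$ is the number of points that have entered tier $k$ at $x$ by that time. Move the cluster at $x$ to $(k,\pi(x))$.

At the end of the level, merge all clusters that share a slot.

Let $\mathcal P_i$ be the clustering at the start of level $i$. A move at level $j$ has length at most $\theta r_j$, and $\sum_{j<i}\theta r_j\le r_i$. This gives the following invariant.

$(*)$ *A point, and all locations that have held it up to the start of level $i$, are within distance $r_i$ of each other.*

### 5.1. Approximation and Correctness

**Lemma 8** *W.h.p. the following holds for all $z\in S$, all tiers $k<K$ and all levels $i=O(\log n)$. If all of $X_k\cap B(z,\theta r_i)$ is active, then at most one fiber of the map $\pi$ of that tier and level is concentrated at $(z,2r_i)$.*

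**Proof** Define $w'$ by placing each point counted by $\mu$ as follows. If the point is still in tier $k$ at an active location, place it there. Otherwise place it where it entered the tier. By $(*)$, $w'$ is an $r_i$-shift of $\mu$. It is independent of this level's random bits, so Theorem 3(3) applies to it.

Let $y\in X_k\cap B(z,(\theta-1)r_i)$. A point now held in $(k,y)$ entered the tier within $B(z,\theta r_i)$, so it is counted by $\mu$. Conversely, a point that entered at $y$ is now held at a location in $X_k\cap B(z,\theta r_i)$. That location is active, and hence not in $X_{k+1}$, so the point is still in tier $k$. Therefore $w'(y)=w(y)$.

By Theorem 3(2), the fibers meeting $B(z,2r_i)$ and their weights are determined within distance $(3T+2)r_i\le(\theta-1)r_i$ of $z$. So they are the same for $w$ and $w'$. ■

**Lemma 9** *W.h.p., for all $z\in S$ and $0\le i=O(\log n)$, at most one cluster of $\mathcal P_{i+2K}$ is concentrated at $(z,r_i)$.*

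**Proof** Let $Z=B(z,r_i)$. For $j\ge i$, let $\kappa_j$ be the lowest tier holding a point of $Z$ at the start of level $j$. These numbers never decrease. By $(*)$, the points of $Z$ are held within distance $2r_j$ of $z$. Suppose $\kappa=\kappa_j<K$.

*Case 1: $D(z,X_{\kappa+1})\le r_{j+1}$.* At level $j+1$, any location $x$ holding a point of $Z$ in tier $\kappa$ has $\ell_\kappa(x)\le3\gamma r_{j+1}\le\theta r_{j+1}$. So it is inactive, and $\kappa_{j+2}>\kappa$.

*Case 2: $D(z,X_{\kappa+1})>r_{j+1}=2\theta r_j$.* Then all of $X_\kappa\cap B(z,\theta r_j)$ is active at level $j$, and all of $Z$ is held at active locations of tier $\kappa$. If the union of the clusters in a fiber is concentrated at $(z,r_i)$, then that fiber is concentrated at $(z,2r_j)$. By Lemma 8 there is at most one such fiber. Clusters outside the fibers contain no point of $Z$. So at most one cluster of $\mathcal P_{j+1}$ is concentrated at $(z,r_i)$, and later merges preserve this.

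Apply this at $j=i,i+2,\dots,i+2K-2$. Either Case 2 occurs, or $\kappa_{i+2K}=K$. In the latter event, all of $Z$ lies in the single cluster of tier $K$. ■

### 5.2. Round Complexity

**Lemma 10** *The first $O(\log n)$ clusterings $\mathcal P_i$, with labels, can w.h.p. be computed in $O(\log\log\log n)$ rounds, within the resources of Theorem 6.*

**Proof** Process the tiers in order. Suppose that for every $i$ and $x$ we know the number $a_i(x)$ of points that enter tier $k$ at $x$ just before level $i$. For $k=0$ this is immediate. These numbers determine the forecasts of all levels. The list of a location active at level $i$ has radius above $4T\gamma r_i$. So the preparations of all levels can run in parallel, in $O(\log\log\log n)$ rounds.

The *static data* of a location consists of $\ell_k$ and, for every level, its arrivals, anchor status and random bits. Let $w_i$ and $\pi_i$ be the weights and the map at level $i$. For all $y\in X_k$,
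$$w_{i+1}(y)=a_{i+1}(y)+\sum_{y':\,\pi_i(y')=y}w_i(y').$$
By Theorem 3(2), the right side depends only on $w_i$ and the static data within distance $2Tr_i$ of $y$. By induction, $w_i(y)$ depends only on static data within distance $2T\sum_{j<i}r_j\le Tr_i$. Hence $\pi_i(x)$ and $w_{i+1}(x)$ depend only on static data in $B(x,3Tr_i)$. If $x$ is active at level $i$, this ball is inside its list.

Each $x$ therefore collects the static data and pairwise distances of its list on one machine, and replays the tier there. This gives $\pi_i(x)$ and $w_{i+1}(x)$ for every level $i$ at which $x$ is active. At the other levels, $w_{i+1}(x)=a_{i+1}(x)$. So all departures from the tier are known, and aggregating them gives the arrivals of tier $k+1$.

It remains to compute labels. Suppose a point that entered at $x$ is held at an active $y$ at level $i$. By $(*)$, $D(x,y)\le r_i$. Also
$$\ell_k(x)\ge D(y,X_{k+1})-r_i>(\theta/\gamma-1)r_i\ge\gamma r_i .$$
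So $y$ is in the list of $x$. After fetching the values $\pi_i$ on its list, $x$ can trace, for each entry level, the whole route up to the first inactive location. One more lookup gives the entry into the next tier. Each point concatenates at most $K$ such routes to learn its slot at every level.

Apart from preparation, a tier takes $O(1)$ rounds and $n\,\mathrm{poly}(b)$ operations and distance evaluations. There are $K=O(1)$ tiers. ■

**Proof of Theorem 6** By Lemmas 2 and 9, distinct clusters of $\mathcal P_i$ have average distance at least $r_{i-2K}/54$. For $i<2K$ this holds because all distances are at least $1$. So only one cluster remains after $O(\log n)$ levels.

Pass from $\mathcal P_i$ to $\mathcal P_{i+1}$ by binary merges in any order. Sorting the labels produces such a sequence in $O(1)$ rounds. By averaging, all intermediate pairs still have average distance at least $r_{i-2K}/54$. By $(*)$, each merge produces a set of diameter at most $2r_{i+1}$. So every merge is $\alpha$-approximate, where
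$$\alpha=108\,\Lambda^{2K+1}.$$
Given $\tau\ge1$, take the least $i$ with $r_{i-2K}/54\ge\tau$. Then $2r_i\le\alpha\tau$, so $\mathcal P_i$ is an $\alpha$-approximate $\tau$-cut. Lemma 10 gives the resource bounds. ■

## 6. A Matching Conditional Lower Bound

The *one-versus-two-cycles conjecture* concerns randomized MPC algorithms with local memory $N^{1-\Omega(1)}$ and polynomial total memory. It states that none distinguishes one $N$-cycle from two $N/2$-cycles in $o(\log N)$ rounds.

For single-linkage the conjecture applies directly, as in Yaroslavtsev and Vadapalli (2018). Truncate the graph metric at a constant above $2\alpha$. An $\alpha$-approximate single-linkage $2$-cut then consists of the connected components. For average-linkage, the bound below uses a metric version of component stability (Ghaffari et al., 2019; Czumaj et al., 2021).

**Definition 11** *An algorithm for $\alpha$-approximate cuts is* stable *if there are a constant $L_0\ge1$ and a function $F$ with the following property. On every input, with probability at least $1-1/n$ over a shared random string, the output is correct and agrees with $F$ on each connected component $U$ of the graph of pairs at distance below $L_0\tau$. Here $F$ depends only on $n$, $\tau$, the random string, and the identifiers and distances in $U$.*

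For matrix input, Algorithm 1 is stable. Attach random bits to identifiers, and let $\nu_k(x)$ be the nearest point of $X_{k+1}$. The $\tau$-cut is $\mathcal P_i$ with $r_i\le\alpha\tau/2$. Every decision before level $i$ is made within a set connected by distances at most $\theta r_i$. So $L_0=\theta\alpha$ works.

**Theorem 12** *Assume the one-versus-two-cycles conjecture, and fix $\alpha\ge1$ and $\sigma\in(0,1)$. No stable MPC algorithm with local memory $O(n^\sigma)$ and polynomial total memory computes $\alpha$-approximate cuts from a distance matrix in $o(\log\log\log n)$ rounds.*

A *$(2,t)$-ruling set* is an independent set that has a member within $t$ hops of every vertex.

**Theorem 13 (Theorem 1 in Balliu et al., 2020)** *There is a constant $c>0$ such that the following holds. On $s$-vertex graphs of maximum degree $\Delta$ with polynomially bounded identifiers, a deterministic LOCAL algorithm for $(2,t)$-ruling sets needs $\Omega(\min\{\frac{\log\Delta}{t\log\log\Delta},\log_\Delta s\})$ rounds, provided $t\le c\min\{\sqrt{\log\Delta/\log\log\Delta},\log_\Delta s\}$.*

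**Encoding Graphs by Multiplicities:** Fix a stable algorithm and an integer $L\ge\max\{2L_0,2\alpha+1\}$. For a cycle instance of size $N$, put
$$s=\lfloor(\log N)^{1/3}\rfloor,\qquad\Delta=\lceil2^{\sqrt{\log s}}\rceil,\qquad t=\lfloor(\log s)^{1/5}\rfloor .$$
Theorem 13 then gives a lower bound of $(\log s)^{3/10-o(1)}$ rounds.

A *pattern* is a graph of maximum degree at most $\Delta$ on at most $s$ vertices, with names from the identifier range of Theorem 13. It carries a coloring by $\{1,\dots,\chi\}$ in which vertices fewer than $L$ hops apart have different colors. Such a coloring with $\chi=O(\Delta^{2L})$ can be computed deterministically in $O(\log^*s)$ LOCAL rounds (Linial, 1992). There are $2^{O(s^2)}=N^{o(1)}$ patterns.

Put $H=8L\Delta^L$. The *blow-up* of a colored graph replaces a vertex of color $j$ by $H^j$ points at mutual distance $1/(2\alpha)$. Points of different vertices are at their graph distance, truncated at $L$. All blow-ups are padded with isolated points to size $n=NsH^\chi=N^{1+o(1)}$. Scaling by $2\alpha$ restores the normalization of Section 2.

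**Lemma 14** *In an $\alpha$-approximate $2$-cut of the blow-up of a pattern, each cluster other than a padding point is a union of whole vertices from one component. It has a unique vertex of highest color, its* leader. *No two leaders are adjacent.*

**Proof** Until the points of every vertex are united, the minimum average distance is $1/(2\alpha)$. During that time only points of the same vertex can be merged. From then on, treat vertices as weighted points.

We maintain that every member of a cluster reaches its leader by a chain of vertices with increasing colors, each step spanning fewer than $L$ hops. At most $\Delta^{Lj}$ vertices have such a chain of $j$ steps, and each has at most $H^{-j}$ times the leader's weight. So non-leaders carry at most a fraction $\sum_{j\ge1}(8L)^{-j}\le1/(4L)$ of the weight. The cluster's average distance to its leader is therefore at most $1/4$.

Consequently, $\mathrm{Avg}(A,B)$ is within $1/2$ of the truncated distance between the leaders. In a merge, that distance is at most $2\alpha+1/2<L$. So the leaders have different colors, and the invariant is preserved. In the final cut, that distance is at least $3/2$. ■

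Let $\omega$ consist of the shared random string and a uniformly random injection giving an identifier to each pair (vertex name, copy number). For a pattern $P$ and a vertex $v$, apply $F$ with $\tau=2$ to the blow-up of the component of $v$. Let $f_\omega(P,v)$ be the highest-colored vertex in the cluster of the first copy of $v$, with ties broken by name. Let $P_v$ be the pattern induced on the $t$-hop neighborhood of $v$.

**Lemma 15** *Some pair $(P,v)$ satisfies $\Pr_\omega[f_\omega(P,v)\ne f_\omega(P_v,v)]\ge N^{-o(1)}$.*

**Proof** We fix the randomness as in Chang et al. (2019). By a union bound, with probability at least $1/2$ the function $F$ yields a correct cut for every pattern. Take such an $\omega$, and suppose that $f_\omega(P,v)=f_\omega(P_v,v)$ for all $(P,v)$.

Then each vertex's leader lies in its $t$-hop neighborhood and is determined by that neighborhood. By Lemma 14, computing the coloring and selecting the vertices with $f_\omega(P_v,v)=v$ gives a $(2,t)$-ruling set. This takes $t+O(\log^*s)$ deterministic rounds, contradicting Theorem 13. So each such $\omega$ violates the equality for some pair. There are only $N^{o(1)}$ pairs. ■

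**Proof of Theorem 12** Suppose the algorithm takes $R$ rounds on $n$ points. Consider a union of cycles on at most $N$ vertices, each cycle longer than $3t$. We first test whether given vertices $x,y$ are joined by a path of length $j$, where $3\le j\le t$.

*The test.* For a pair $(P,v)$, let $V_h$ be the set of vertices exactly $h$ hops from $v$ when $h<j$. Let $V_j$ contain all other vertices of $P$. Label $x$ with $0$ and $y$ with $j$. Give the other cycle vertices independent uniform labels from $\{1,\dots,j-1\}$.

Keep the edges whose labels differ by one. Wherever two kept edges at a vertex lead to equal labels, drop both. What remains is a union of paths with consecutive labels. Put a copy of $V_h$ at each vertex labelled $h$, and connect the copies along the remaining edges as in $P$. Form a second graph by deleting, from the copy at $y$, all vertices outside $P_v$.

Both blow-ups can be built in $O(1)$ rounds, since $L$ is constant. Run the algorithm on both, with the same random string and the same random identifiers. Compare the two leaders of the copy of $v$ at $x$.

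If no path of length $j$ joins $x$ and $y$, this copy has the same component in both graphs. The answers then differ with probability at most $2/n$. If there is such a path, then with probability at least $t^{-t}/4$ it is labelled consecutively and survives. In that event the two components are those of $v$ in $P$ and in $P_v$. For the pair of Lemma 15, the answers therefore differ with probability at least $N^{-o(1)}$.

Run $N$ independent trials for every $(P,v)$, and accept if some pair yields at least $\sqrt N$ disagreements. Do this in parallel for all $x,y,j$, and find distances $1$ and $2$ directly. W.h.p. every vertex learns its $t$-hop neighborhood in $O(R+1)$ rounds. Total memory is polynomial, and local memory is $N^{\sigma+o(1)}$.

*Contraction.* At the start, mark each vertex permanently with probability $N^{\sigma/2-1}$. W.h.p. this keeps every cycle longer than $3t$. In each iteration, temporarily mark each other vertex with probability $t^{-1/2}$. Whenever two consecutive marks are at most $t$ hops apart, replace the path between them by an edge.

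A vertex without a permanent mark survives an iteration with probability at most
$$t^{-1/2}+2(1-t^{-1/2})^{\lfloor t/2\rfloor}\le2t^{-1/2}.$$
After $O(\log N/\log t)$ iterations, w.h.p. only the permanent marks remain, and they fit on one machine. Since $\log t=\Theta(\log\log\log N)$, having $R=o(\log\log\log n)$ would solve the cycle problem in $o(\log N)$ rounds. ■

## 7. Conclusions and Future Work

At a constant approximation factor and polynomial aspect ratio, average-linkage does not need to process its distance scales one round at a time. For distance matrices, $O(\log\log\log n)$ rounds suffice, and the bound is conditionally optimal for stable algorithms that output cuts.

The lower bound does not cover unstable algorithms or Euclidean inputs, where fewer rounds may suffice. The approximation factor grows at least exponentially in $1/\min\{\sigma,\epsilon\}$, and reducing it is the main step needed for practical use.

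## Appendix A. Computing the Anchors

We first thin out the sparse locations, and then select anchors from what remains. As in Section 4, $r=1$.

**Lemma 16** *Within the bounds of Theorem 3(1), one can w.h.p. find a set $J$ of sparse locations with two properties. Every sparse location is within distance $120$ of a member of $J$ of the same type. Every ball of radius $40$ contains $2^{O((\log\log n)^2)}$ members of $J$.*

**Proof** Treat the at most $\lambda$ types in parallel. Let $G$ join the sparse locations of one type whenever their distance is at most $60$.

By sparseness, the vertices within distance $120$ of any vertex are covered by $\Gamma$ balls of radius $30$, hence by $\Gamma$ cliques. All neighbors of a clique are within distance $120$ of any one of its members. By induction, every $h$-hop neighborhood is covered by $\Gamma^h$ cliques.

*Thinning.* This step follows Gfeller and Vicari (2007). Let $\beta=\lceil\log\log n\rceil$ and $\Delta_l=9\lambda^2n^{2^{-l}}$. For $l=0,\dots,\beta-1$, mark each surviving vertex with probability $\lambda/\sqrt{\Delta_l}$. Each unmarked vertex with a marked neighbor points to one such neighbor and is deleted.

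Suppose the maximum degree is at most $\Delta_l$ before step $l$. W.h.p. every vertex has at most $3\lambda\sqrt{\Delta_l}=\Delta_{l+1}$ marked neighbors, and every vertex of degree above $\sqrt{\Delta_l}$ has at least one. A marked vertex retains only marked neighbors, and an unmarked survivor had no marked neighbor. So the new maximum degree is at most $\Delta_{l+1}$. At the end it is at most $18\lambda^2$.

Run the first $\lceil2\log\beta\rceil$ steps directly. The degree is then at most $9\lambda^2n^{1/\beta^2}$, so $O(\beta)$-hop neighborhoods have size $n^{o(1)}$. The remaining steps take $O(\log\beta)$ rounds by doubling. Pointer jumping takes $O(\log\beta)$ more rounds and assigns each vertex to a final survivor within $\beta$ hops. The vertices assigned to one survivor form a *cell*. Each cell is covered by $\Gamma^\beta=n^{o(1)}$ cliques.

*Selection within a cell.* This step uses sample-and-prune (Kumar et al., 2013). Start with $U$ equal to the cell. Sample each vertex of $U$ with probability $\min\{1,b/|U|\}$. On one machine, compute a maximal independent set of the sample and add it to $J$. Remove from $U$ all vertices within distance $120$ of that set, and repeat.

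Consider a clique of the fixed cover with at least $\lambda|U|/b$ vertices in $U$. W.h.p. one of them is sampled, and then all of them are removed. So $|U|$ shrinks by a factor $b/(\lambda\Gamma^\beta)=n^{\delta-o(1)}$, and $O(1/\delta)$ repetitions empty it. The vertices chosen in one cell form an independent set.

*Counting.* The vertices of $G$ in a ball of radius $40$ are covered by $\Gamma$ cliques. Each clique contains at most one chosen vertex per cell. The survivors of the cells meeting a clique lie in one $(\beta+1)$-hop neighborhood, so there are at most $\Gamma^{\beta+1}(18\lambda^2+1)$ of them. Over all types, the ball contains at most $\lambda\Gamma^{\beta+2}(18\lambda^2+1)$ members of $J$. ■

A *quasi-kernel* of a digraph is an independent set that every vertex can reach along at most two arcs. The next proof combines the two-pass construction of Chvátal and Lovász (1974) with graph shattering (Barenboim et al., 2016).

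**Lemma 17** *In a digraph with at most $n$ vertices and total degrees at most $\Delta=2^{O((\log\log n)^2)}$, a quasi-kernel can w.h.p. be found in $(\log\log n)^{O(1)}$ LOCAL rounds, and hence in $O(\log\log\log n)$ MPC rounds.*

**Proof** Assume $\Delta\ge\lambda$. The forward pass selects a sequence of vertices with two properties. There is no arc from a later to an earlier selected vertex, and every unselected vertex has an arc to a selected one.

The backward pass scans this sequence in reverse, and keeps a vertex unless it has an arc to one already kept. The kept vertices are independent. Every vertex reaches a selected vertex along at most one arc, and a kept vertex along at most one more.

*Random part of the forward pass.* All vertices start *live*. Let $N^+[v]$ consist of $v$ and its live out-neighbors. Run phases $h=2^{\lceil\log(\Delta+1)\rceil},\dots,2,1$, halving $h$ each time. During phase $h$, every live $v$ satisfies $|N^+[v]|\le h$.

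A phase has $q=\Theta(\log\Delta)$ steps. In each step, mark each live vertex with probability $1/(4h)$. Select the marked vertices that have no marked out-neighbor. They and their in-neighbors cease to be live. At the end of the phase, live vertices with $|N^+[v]|>h/2$ are declared *bad* and also cease to be live. No live vertex remains after the last phase.

Suppose $|N^+[v]|>h/2$ at the start of a step. For $u\in N^+[v]$, consider the event that $u$ is the only marked vertex of $N^+[v]\cup N^+[u]$. It has probability at least $1/(8h)$, and it causes $v$ to stop being live. These events are disjoint, so one occurs with probability at least $1/16$. They depend only on marks within two hops of $v$.

Let $X$ be a set of vertices with pairwise hop distances at least $5$. Given the past, the above events are independent across $X$. Summing over the phases in which its members could become bad gives
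$$\Pr[\text{all of }X\text{ is bad}]\le\big((\log\Delta+3)(15/16)^q\big)^{|X|}\le\Delta^{-7|X|}.$$
Any connected set of $\Delta^5\lambda$ vertices contains such an $X$ of size $\lambda$ that is connected in the fifth power of the graph. To build it, repeatedly add a vertex at distance exactly $5$ from those already chosen. There are at most $n(2e\Delta^5)^\lambda\le n\Delta^{6\lambda}$ such sets. So w.h.p. all components of bad vertices have size below $s=\Delta^5\lambda$.

*Deterministic part.* Consider the graph induced by the bad vertices with no arc to a selected vertex. We use the network decomposition of Ghaffari et al. (2021, Theorem 1.4). On components with at most $s$ vertices and $O(\log n)$-bit identifiers, it takes $O(\log^5s+\log^4s\log^*n)$ deterministic rounds. It partitions the vertices into parts of weak diameter $O(\log^2s)$, colored with $O(\log s)$ colors so that adjacent parts have different colors.

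Process the colors in order. Each part scans its vertices and selects those with no arc to an already selected vertex. This completes the forward pass.

The backward pass reverses the colors and scans, and then the random steps. Vertices selected in one random step are pairwise nonadjacent, so they can be handled together. Both passes take $(\log\log n)^{O(1)}$ rounds. Neighborhoods of that radius have size $n^{o(1)}$, so doubling applies. ■

**Proof of Lemma 4** On the set $J$ of Lemma 16, draw an arc from $v$ to $v'\ne v$ whenever $D(v,v')\le40$ and $m(v')\ge m(v)$. Let $Q$ be the quasi-kernel given by Lemma 17.

Any two members of $J$ within distance $40$ are joined by an arc, so anchors are more than $40$ apart. A sparse $x$ is within distance $120$ of some $v\in J$ with $m(v)>m(x)/2$. From $v$, at most two arcs lead to an anchor. They add at most $80$ to the distance and do not decrease $m$. ■

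## Appendix B. Computing the Lists

**Proof of Lemma 7** For $k<K-1$, a subset of $X_k$ with more than $b\lambda$ points, fixed before $X_{k+1}$ is sampled, misses $X_{k+1}$ with probability at most $e^{-\lambda}$. For $k=K-1$, w.h.p. $|X_k|\le b\lambda$. If $x\in X_{k+1}$, set $\nu_k(x)=x$. Assume from now on that $x\notin X_{k+1}$.

For a distance matrix, let $\nu_k(x)$ be the nearest point of $X_{k+1}$ and take $\gamma=2$. The list is one of at most $n$ balls around $x$, and it misses $X_{k+1}$. So w.h.p. it has at most $b\lambda$ points.

For $\ell_p$, use the locality-sensitive hash functions of Datar et al. (2004), whose exponent tends to zero as the distance gap $c$ grows. Take $c$ to be a large enough constant. For each radius $2^j$, concatenation and repetition give $O(n^{\epsilon/2})$ hash functions, each evaluated in time $\tilde O(d)$. W.h.p. every pair within distance $2^j$ collides under some function, and no pair beyond $c2^j$ collides under any.

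Use all radii from below $1/c$ to above the diameter. Let $U_j(x)$ be the set of points of $X_k$ that collide with $x$ at radius $2^j$. By aggregating within hash buckets, find the least $j$ for which $U_j(x)$ meets $X_{k+1}$, and let $\nu_k(x)$ be a point of the intersection.

The set $U_{j-1}(x)$ misses $X_{k+1}$, so w.h.p. it has at most $b\lambda$ points and can be copied to $x$. It contains all of $X_k$ within distance $2^{j-1}\ge\ell_k(x)/(2c)$ of $x$. This gives both the list and the bound on $\ell_k(x)$, with $\gamma=2c$. Total work and memory are $\tilde O(dn^{1+\epsilon/2}b)=\tilde O(dn^{1+\epsilon})$. ■
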